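# Efficient Reinforcement Learning in Linear MDPs under Unknown, Invertible, Mode-Preserving Reward Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards perturbed by a confusion matrix can be corrected when the matrix is known, and the matrix can be estimated by majority voting when states recur. We show that neither is needed for deterministic rewards that are linear in $d$ features. We assume that the $M\times M$ matrix is state-independent and invertible, and that it reports the true level more often than any other single level. Its error rate may be close to one.

We give a polynomial-time online algorithm that is told nothing about the matrix. On any adaptively chosen sequence of $T$ states, it recovers all but $O(\log T)$ rewards **exactly**, with high probability. The hidden factor is polynomial in $d$, $M$, the norms of the reward parameter and the inverse matrix, and the inverses of the level spacing and the voting margin. In linear MDPs, this gives the noise-free $\tilde O(\sqrt{d^3H^4K})$ regret of LSVI-UCB over $K$ episodes of length $H$, plus an additive term polylogarithmic in $K$. We also prove an exponential statistical-query lower bound when either invertibility or state-independence is dropped.

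## 1 Introduction

A reinforcement learning (RL) agent usually receives its rewards from a sensor, a human rater or another model. These sources make systematic errors, which can change the optimal policy. Wang, Liu and Li (2020) modeled such errors by a confusion matrix $\mathbf C$ acting on a vector $\mathbf R$ of $M$ reward levels. They showed that $Q$-Learning converges when it is fed the unbiased surrogates $\mathbf C^{-1}\mathbf R$.

Their guarantees require $\mathbf C$. When it is unknown and the rewards are deterministic, there are three natural approaches:

- *Voting.* Wang et al. estimate $\mathbf C$ from repeated visits to each state-action pair. In a large state space, no pair may be seen twice.
- *Search.* One can enumerate candidate matrices or reward functions. This takes time exponential in $M$ or in the number of features $d$.
- *Fitting the noisy distribution.* One can predict the distribution of the observed reward and take its mode (Chen, Zhu and Perrault 2025). Even for a linear reward, this distribution is a polynomial of degree $M-1$ in the features, so direct regression has $\binom{d+M-1}{d}$ coefficients per level.

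In this paper we remove the exponential cost for linear rewards. Although the noisy distribution has high degree, it is the *attracting fixed point* of a map that is affine in the features and quadratic in the current guess. Our algorithm fits such a map by ridge regression, iterates it a random number of times, and reports the mode. It never estimates or inverts $\mathbf C$.

Our contributions are as follows. (1) For every unknown, invertible, mode-preserving $\mathbf C$, we recover linear rewards online, in polynomial time, with logarithmically many mistakes. The bound degrades gradually under misspecification. Versions hold for any reward class with an online learner for linear losses, and for singular matrices at a cost exponential in the corank. (2) For the same invertible matrices, we give an efficient algorithm for linear MDPs whose leading regret term depends on neither $\mathbf C$ nor $M$. (3) We show that statistical-query algorithms need exponential resources for some singular or state-dependent noise, although polynomially many samples suffice.

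### Related Work

**Robust Reinforcement Learning.** Everitt et al. (2017) showed that unrestricted reward corruption defeats every agent. Romoff et al. (2018) regress the reward on the state to reduce variance, which leaves any bias in place. The closest works are Wang et al. (2020) and Chen et al. (2025). The latter extend confusion matrices to continuous rewards and train a neural classifier. Neither gives a regret or running-time bound for an unknown matrix. Our RL algorithm is LSVI-UCB (Jin et al. 2020) with the uncertainty weights of He et al. (2022), which Ye et al. (2023) brought to MDPs.

**Learning with Noisy Data.** Unbiased correction goes back to Natarajan et al. (2013). Estimators of the matrix typically rely on a fitted posterior (Patrini et al. 2017) or a selective classifier (de Juan et al. 2026). Ben-David, Pál and Shalev-Shwartz (2009) and Wu, Grama and Szpankowski (2023) bound online mistakes under unknown noise, using algorithms that maintain a weight or a test for every hypothesis. Diakonikolas et al. (2025) proved statistical-query hardness for multiclass linear *classifiers* under singular noise.

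If the median observation is the true reward, as for error rates below $1/2$, then absolute-loss regression is already consistent; see also Diakonikolas, Park and Tzamos (2021). If the mean observation is increasing in the reward, one can use the Isotron (Kalai and Sastry 2009). We assume neither.

**Learning from One's Own Predictions.** Feeding predictions back into a regression appears in calibrated least squares (Agarwal et al. 2014), which is analyzed for strongly monotone links. It also appears in low-degree multicalibration (Gopalan et al. 2022). Playing a fixed point of a learned map is the template of Gordon, Greenwald and Marks (2008), and using a random iterate instead is due to Zhang et al. (2024). The new ingredient here is the contraction in Lemma 1, which makes this template recover the true rewards.

## 2 Problem Formulation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_j$ for the standard basis vectors. The probability simplex in $\mathbb R^M$ is $\Sigma$, and $\Pi$ is the Euclidean projection onto it. Running times count arithmetic operations.

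### Reinforcement Learning: The Noise-Free Setting

A *linear MDP* has horizon $H$, an arbitrary state space, a finite action set $\mathcal A$, and known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. Its transitions and deterministic rewards are
$$\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\nu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1].$$
The parameters are unknown, with $\|\theta_h\|\le\sqrt d$ and $\|\int V\,d\nu_h\|\le\sqrt d\,\sup|V|$ for all bounded $V$. The regret over $K$ episodes is $\sum_{n=1}^K(V_1^*-V_1^{\pi_n})(s_1^n)$, always measured in true rewards.

### Perturbed Reward in RL

There are $M\ge2$ known levels $0\le R_0<\dots<R_{M-1}\le1$, with smallest gap $g$. When the true reward is $R_j$, the agent observes $R_y$ with probability $c_{j,y}$. The matrix $\mathbf C=(c_{j,y})$ is fixed and unknown, and the noise is drawn afresh each time. Define
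$$\mu_j=\mathbf C^\top e_j,\qquad \kappa=\|\mathbf C^{-1}\|,\qquad \Delta=\min_{j\ne y}\,(c_{j,j}-c_{j,y}).$$

We call $\mathbf C$ *mode-preserving* if $\Delta>0$. This is exactly when majority voting would succeed with unlimited repeats. Some such convention is needed to name the levels: a reward $r$ looks identical to $1-r$ once the rows of $\mathbf C$ are reversed, if the levels are symmetric.

**Definition 1** (Online reward recovery). In round $t=1,\dots,T$, the environment chooses features $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and a hidden level $j_t$. Both may depend on all earlier rounds. The learner sees $x_t$, predicts $\hat j_t$, and then sees a fresh draw $y_t\sim\mu_{j_t}$. A *mistake* is a round with $\hat j_t\ne j_t$.

**Continuous reward.** In the generalized model of Chen et al. (2025), a reward in $[0,1)$ is written as $R_j+o$, where $R_j=j/M$ and $0\le o<1/M$. The agent observes $R_y+o$, which reveals $y$ and $o$. If the reward is $\langle\phi,\theta\rangle$, then $R_j$ is linear in $x=(\phi,o)/\sqrt2$, with parameter $\sqrt2(\theta,-1)$. Definition 1 therefore covers this model, with $R_{\hat j}+o$ as the recovered reward.

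## 3 Learning with an Unknown Confusion Matrix

### A Low-Degree Contraction to the True Distribution

Call maps $G_0,\dots,G_{M-1}:\Sigma\to\mathbb R^M$ *$\rho$-contracting*, for $\rho\in(0,1]$, if
$$\|G_j(v)-\mu_j\|^2\le(1-\rho)\|v-\mu_j\|^2\qquad\text{for all }j\text{ and all }v\in\Sigma. \tag{1}$$
The choice $G_j\equiv\mu_j$ works, but it has degree $M-1$ in $R_j$. If we accept a slower contraction, degree one suffices.

**Lemma 1.** *Suppose $\mathbf C$ is invertible. There are matrices $\mathbf U_0,\mathbf U_1\in\mathbb R^{M\times M^2}$, each of Frobenius norm at most $1/4$, such that the maps*
$$G_j(v)=v+(\mathbf U_0+R_j\mathbf U_1)(v\otimes v)$$
*are $\rho$-contracting with $\rho=g^2/(32M\kappa^4)$.*

To see the idea, change coordinates to $z=\mathbf C^{-\top}v$, so that the target $\mu_j$ becomes $e_j$. Consider the vector field
$$h(z,u)=\sum_{a\ne b}\frac{u-R_b}{R_a-R_b}\;z_b\,(z_be_a-z_ae_b), \tag{2}$$
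where the sum is over ordered pairs. It is affine in $u$ and satisfies
$$\langle e_j-z,\;h(z,R_j)\rangle=\sum_{b\ne j}z_b^2. \tag{3}$$
A learner that does not know $\mathbf C$ cannot ensure that $z$ is nonnegative. Because the right side of (3) is a sum of squares, the field points toward the target regardless.

### Recovering Rewards Online

The learner maintains an online regressor that predicts $e_{y_t}$ from $x_t$ and a guess $v\in\Sigma$. Let $F_t:\Sigma\to\Sigma$ be its prediction in round $t$, viewed as a function of the guess.

> **Algorithm 1: Iterated Reward Recovery**
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$ and form $F_t$.
> 2. Draw $I_t$ uniformly from $\{0,\dots,T-1\}$.
> 3. Obtain $v_t$ by applying $F_t$ to the uniform distribution $I_t$ times.
> 4. Predict $\hat j_t\in\arg\max_j v_{t,j}$.
> 5. Observe $y_t$. Train the regressor on input $(x_t,v_t)$ with target $e_{y_t}$.

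The maps $F_t$ need not contract, and their iterates need not converge. They only have to predict nearly as well as some contracting family.

**Lemma 2.** *Fix any regressor and any $\rho$-contracting maps, and let*
$$\mathcal E=\sum_{t=1}^T\Big(\|e_{y_t}-F_t(v_t)\|^2-\|e_{y_t}-G_{j_t}(v_t)\|^2\Big).$$
*With probability at least $1-\delta$,*
$$\sum_{t=1}^T\|v_t-\mu_{j_t}\|^2\le\frac{2(\mathcal E+3)}{\rho}+\frac{288\ln(1/\delta)}{\rho^2}.$$
*If $\Delta>0$, the number of mistakes is at most $2/\Delta^2$ times the left side.*

For linear rewards we use ridge regression on the features $\psi(x,v)=v\otimes v\otimes(1,x)$:
$$\begin{aligned}
\Theta_t&=\arg\min_\Theta\ \|\Theta\|_F^2+\sum_{\tau<t}\|e_{y_\tau}-v_\tau-\Theta\psi(x_\tau,v_\tau)\|^2,\\
F_t(v)&=\Pi\big(v+\Theta_t\psi(x_t,v)\big).
\end{aligned}\tag{4}$$
We measure how nearly linear the true rewards are by
$$\mathrm{Fit}=\inf_\theta\Big\{\|\theta\|^2+\sum_{t=1}^T\big(|\zeta_t|+\zeta_t^2\big)\Big\},\qquad \zeta_t=\langle\theta,x_t\rangle-R_{j_t}.$$

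**Theorem 1.** *Let $\mathbf C$ be invertible and mode-preserving, and let $\rho=g^2/(32M\kappa^4)$. Algorithm 1 with regressor (4) runs in time $\mathrm{poly}(d,M,T)$. With probability at least $1-\delta$, its number of mistakes is*
$$O\!\left(\frac{M^2d\ln(1+T)+\mathrm{Fit}}{\rho\,\Delta^2}+\frac{\ln(1/\delta)}{\rho^2\Delta^2}\right).$$

For exactly linear rewards, $\mathrm{Fit}\le\|\theta\|^2$, so the bound is logarithmic in $T$. For levels spaced at least $1/M$ apart, $1/\rho\le32M^3\kappa^4$. The algorithm needs no bound on $\kappa$, $\Delta$ or $\|\theta\|$, and the features need no distributional assumption.

### Beyond Linear Rewards and Invertible Matrices

Let $\mathcal F$ be any class of $[0,1]$-valued functions on any feature space. An *online learner for linear losses* sees $x_t$, outputs $o_t\in[0,1]$, and then receives $c_t\in[-1,1]$. It has regret $\mathcal R(T)\ge0$ if, on every sequence,
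$$\sum_t c_t\,(o_t-f(x_t))\le\mathcal R(T)\qquad\text{for all }f\in\mathcal F.$$

**Theorem 2.** *Let $\mathbf C$ and $\rho$ be as in Theorem 1. Algorithm 1 can be run with $2M^3$ copies of such a learner and $\mathrm{poly}(M,T)$ additional time so that, with probability at least $1-\delta$, its number of mistakes is*
$$O\!\left(\frac{M^3(\mathcal R(T)+\sqrt T)+\inf_{f\in\mathcal F}\sum_t|f(x_t)-R_{j_t}|}{\rho\,\Delta^2}+\frac{\ln(1/\delta)}{\rho^2\Delta^2}\right).$$

The learner is needed only for $\mathcal F$ itself, and not for its level sets or its composition with $\mathbf C$.

For singular matrices, let $\mathbf D=\mathrm{diag}(R_0,\dots,R_{M-1})$ and consider the Krylov matrix
$$\mathbf O_k=[\mathbf C,\ \mathbf D\mathbf C,\ \dots,\ \mathbf D^{k-1}\mathbf C].$$
Let $\kappa_k$ be the reciprocal of its $M$-th singular value, so that $\kappa_1=\kappa$.

**Theorem 3.** *For every $\mathbf C$, we have $\kappa_k<\infty$ when $k=M-\mathrm{rank}(\mathbf C)+1$. Suppose that $\mathbf C$ is mode-preserving and that $R_{j_t}=\langle\theta,x_t\rangle$ with $\|\theta\|\le B$. Given any $k\le M$ with $\kappa_k<\infty$, Algorithm 1 can be run in time $\mathrm{poly}(M,T,(d+1)^k)$ so that, with probability at least $1-\delta$, its number of mistakes is at most*
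$$(d+B^2+1)^{2k}\;\mathrm{poly}(M,\kappa_k,1/g,1/\Delta)\,\ln(2T/\delta).$$

Theorem 3 applies even when $\mathbf C\hat{\mathbf R}=\mathbf R$ has no solution, so that no unbiased surrogate exists.

### Regret in Linear MDPs

We run one copy of Algorithm 1 for each step $h$, with regressor (4) and $T=K$. Let $\hat r_h^n$ be the reward it recovers in episode $n$, and write $\phi_h^n=\phi(s_h^n,a_h^n)$. For a sufficiently large absolute constant $c_\beta$, set
$$\iota=\ln(3dHK/\delta),\qquad \alpha=\sqrt{d\iota/K},\qquad \beta=c_\beta\, dH\sqrt\iota .$$

> **Algorithm 2: LSVI-UCB with Recovered Rewards**
>
> For $n=1,\dots,K$:
> 1. Set $V_{H+1}^n=0$. For $h=H,\dots,1$, compute
>    - $\Lambda_h^n=\mathbf I+\sum_{\tau<n}w_h^\tau\phi_h^\tau(\phi_h^\tau)^\top$,
>    - $u_h^n=(\Lambda_h^n)^{-1}\sum_{\tau<n}w_h^\tau\phi_h^\tau\big(\hat r_h^\tau+V_{h+1}^n(s_{h+1}^\tau)\big)$,
>    - $Q_h^n=\langle u_h^n,\phi\rangle+\beta\|\phi\|_{(\Lambda_h^n)^{-1}}$, clipped to $[0,H]$, and $V_h^n=\max_aQ_h^n$.
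> 2. Act greedily for one episode and obtain the rewards $\hat r_h^n$.
> 3. Set $w_h^n=\min\{1,\ \alpha/\|\phi_h^n\|_{(\Lambda_h^n)^{-1}}\}$.

**Theorem 4.** *Consider a linear MDP whose rewards are perturbed by an invertible, mode-preserving matrix, in either model of Section 2. Algorithm 2 runs in time $\mathrm{poly}(d,M,H,K,|\mathcal A|)$. With probability at least $1-\delta$, its regret is at most*
$$O\big(\sqrt{d^3H^4K}\;\iota\big)+\frac{L^2}{dH},\qquad\text{where}\quad L=O\!\left(\frac{\iota}{\Delta^2}\Big(\frac{M^2d}{\rho}+\frac1{\rho^2}\Big)\right)$$
*and $\rho=g^2/(32M\kappa^4)$.*

The first term is the bound of Jin et al. (2020) for noise-free rewards. The confusion matrix enters only through the second term, which is polylogarithmic in $K$.

For comparison, the tabular bound of Wang et al. allows stochastic rewards, but it needs $\mathbf C$ and is multiplied by $\det(\mathbf C)^{-2}$. Suppose each reward is replaced by a uniform level with probability $\omega$. That factor is then $(1-\omega)^{-2(M-1)}$, whereas $\kappa=1/\Delta=1/(1-\omega)$.

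Because recovery is exact, other algorithms and dynamics can also be used, at a multiplicative cost.

**Corollary 1.** *Consider an episodic MDP with arbitrary dynamics. Suppose its reward levels equal $\langle\theta,x\rangle$ for known features $x$ of the transition, with $\|x\|\le1$ and $\|\theta\|\le B$. Let $\mathbf C$ be invertible and mode-preserving. Take any RL algorithm that observes $N$ rewards. Run it $m$ times from scratch on the rewards recovered by one shared copy of Algorithm 1, and select a run uniformly. Once $m$ exceeds a polynomial in $d,M,B,\kappa,1/g,1/\Delta,1/\delta$ and $\ln(2N)$, the selected run is within total variation $2\delta$ of a noise-free run.*

## 4 Limits of Efficient Recovery

With unlimited computation, the margin $\Delta$ suffices for learning (Wu et al. 2023). We now show that invertibility and state-independence matter computationally.

We use a contextual bandit with two actions, where action 0 has a known reward. Let $y$ be the level observed after taking action 1 in context $x$. A *statistical query* (Kearns 1998) specifies a function $q(x,y)\in[-1,1]$ and receives its expectation up to an adversarial error $\tau$.

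**Theorem 5.** *Let $d$ be a positive multiple of $4$, and let $M=d+1$. There is a family of such bandits with $M$ equally spaced reward levels, linear in $d+1$ features with $\|\theta\|=1$, that has the following property. On a uniformly random member, any algorithm making $N$ queries of tolerance $\tau\le1$ finds a $1/(20\sqrt d)$-optimal policy with probability at most*
$$\frac{12N}{\tau^22^d}+e^{-d/8}.$$
*This holds under either of the following perturbations, each with margin at least $8/M^3$:*

1. *The known matrix $(1-\sigma)\mathbf C^0+\sigma\mathbf I$, for any $0\le\sigma\le\tau/4$, where $\mathbf C^0$ is a fixed positive semidefinite confusion matrix of rank three.*
2. *Unknown matrices that depend on the state-action pair, each with $\kappa\le M$.*

*In both cases, $\mathrm{poly}(d)$ samples determine the optimal policy with high probability.*

Taking $\sigma=0$ gives a singular matrix for which every statistical-query algorithm needs exponential resources. For $\sigma>0$ we have $\kappa=1/\sigma$, so such algorithms cannot avoid a polynomial dependence on $\kappa$.

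## 5 Conclusions

For deterministic linear rewards, an invertible, mode-preserving confusion matrix can be undone in polynomial time without knowing it and without revisiting a state. In linear MDPs, it adds only a lower-order term to the regret bound of LSVI-UCB.

The polynomials in our bounds are large, and we have not tested the method experimentally. Stochastic true rewards are not identifiable in general, as Wang et al. observed. Finally, if a continuous reward is reported only through its bin, without the offset, then Theorem 1 treats the rounding as misspecification. That is useful only for rewards close to the levels, and we do not resolve the general case.

## Appendix A: Proofs

We repeatedly use that points of $\Sigma$ have norm at most $1$ and mutual distance at most $\sqrt2$.

**Proof of Lemma 1.** Let $\mathbf W=\mathbf C^{-\top}$ and $z=\mathbf Wv$. Since $\mathbf C^{-1}\mathbf 1=\mathbf 1$, we have $\kappa\ge1$ and $\sum_bz_b=1$. Also $\|z\|\le\kappa$ and $\mathbf W\mu_j=e_j$. With $h$ as in (2), define
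$$G_j(v)=v+\eta\,\mathbf W^\top h(z,R_j),\qquad \eta=\frac{g^2}{16\kappa^4},\qquad S=\sum_{b\ne j}z_b^2.$$

Every summand of (2) is orthogonal to $z$. At $u=R_j$, the summands with $b=j$ vanish. The $j$-th coordinate of $h$ therefore comes only from the summands with $a=j$, and each contributes $z_b^2$. This proves (3).

Next, put $p_b=\sum_{a\ne b}e_a/(R_a-R_b)$. Since $|R_a-R_b|\ge g|a-b|$, we have $\|p_b\|^2\le\pi^2/(3g^2)\le4/g^2$. We can write
$$h(z,R_j)=\sum_{b\ne j}(R_j-R_b)z_b^2\,p_b-\sum_{b\ne j}(R_j-R_b)z_b\langle p_b,z\rangle\, e_b.$$
The first sum has norm at most $2S/g\le2\kappa\sqrt S/g$. The second has orthogonal terms, so its norm is also at most $2\kappa\sqrt S/g$. Hence
$$\|\eta\mathbf W^\top h\|^2\le16\eta^2\kappa^4S/g^2=\eta S.$$
By (3), $\langle\mu_j-v,\eta\mathbf W^\top h\rangle=\eta S$. Expanding the square gives
$$\|G_j(v)-\mu_j\|^2\le\|v-\mu_j\|^2-\eta S.$$
Moreover, $v-\mu_j=\sum_{b\ne j}z_b(\mu_b-\mu_j)$, so $\|v-\mu_j\|^2\le2MS$. This proves (1) with $\rho=\eta/(2M)$.

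Finally, write $h(z,u)=(\mathbf B_0+u\mathbf B_1)(z\otimes z)$. Each pair $a\ne b$ contributes two entries of magnitude $1/|R_a-R_b|$ to $\mathbf B_1$, and all these positions are distinct. Thus $\|\mathbf B_1\|_F^2\le8M/g^2$. The entries of $\mathbf B_0$ are these entries multiplied by $-R_b$, so the same bound holds for $\mathbf B_0$. The matrices $\mathbf U_i=\eta\mathbf W^\top\mathbf B_i(\mathbf W\otimes\mathbf W)$ then satisfy
$$\|\mathbf U_i\|_F\le\frac{g\sqrt{8M}}{16\kappa}\le\frac14,$$
because $g^2M\le M/(M-1)^2\le2$. ∎

**Proof of Lemma 2.** Fix a round, and abbreviate
$$\mu=\mu_{j_t},\qquad v^+=F_t(v_t),\qquad v^*=G_{j_t}(v_t),\qquad \xi=e_{y_t}-\mu.$$
Let $a_t=\|v_t-\mu\|^2$ and $b_t=\|v^+-\mu\|^2$. By (1), the $t$-th summand of $\mathcal E$ equals
$$b_t-\|v^*-\mu\|^2-2\langle\xi,v^+-v^*\rangle\ \ge\ \frac\rho2a_t-Y_t,$$
where
$$Y_t=(1-\rho/2)a_t-b_t+2\langle\xi,v^+-v^*\rangle.$$
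Consequently,
$$\frac\rho2\sum_ta_t\le\mathcal E+\sum_tY_t. \tag{5}$$

Let $\mathbb E_t$ condition on all earlier rounds and on $(x_t,j_t)$, and put $\bar a=\mathbb E_ta_t$. The iterates $v^{(0)},\dots,v^{(T)}$ of $F_t$ are then fixed. Since $I_t$ is uniform, the average telescopes:
$$\big|\mathbb E_t[a_t-b_t]\big|=\frac1T\Big|\,\|v^{(0)}-\mu\|^2-\|v^{(T)}-\mu\|^2\Big|\le\frac2T.$$
The vector $\xi$ is conditionally centered and independent of $I_t$. Hence $\mathbb E_tY_t\le2/T-\rho\bar a/2$.

We have $a_t,b_t\le2$ and $\|v^+-v^*\|\le\sqrt{a_t}+\sqrt{b_t}$. It follows that
$$|Y_t|\le3\sqrt2\big(\sqrt{a_t}+\sqrt{b_t}\big)\le12,\qquad \mathbb E_tY_t^2\le36\,\mathbb E_t[a_t+b_t]\le72\bar a+\frac{72}T.$$
Take $\lambda=\rho/144$, and use $e^s\le1+s+s^2$ for $|s|\le1$. The terms in $\bar a$ cancel, leaving
$$\mathbb E_te^{\lambda Y_t}\le1+\frac{\lambda(2+\rho/2)}T\le e^{3\lambda/T}.$$
Thus $\mathbb E\exp(\lambda\sum_tY_t)\le e^{3\lambda}$. By Markov's inequality, $\sum_tY_t\le3+\ln(1/\delta)/\lambda$ with probability at least $1-\delta$. Substituting into (5) proves the first claim.

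On a mistake, $v_{t,\hat j_t}\ge v_{t,j_t}$. Two coordinates of $v_t-\mu$ then differ by at least $\Delta$, so $a_t\ge\Delta^2/2$. ∎

For Theorem 1 we need a standard bound for online ridge regression (cf. Azoury and Warmuth 2001). We include its proof.

**Lemma 3.** *Run (4) with any features $\psi_t=\psi(x_t,v_t)\in\mathbb R^p$ satisfying $\|\psi_t\|^2\le p$. On every sequence and for every $\Theta$,*
$$\sum_t\|e_{y_t}-F_t(v_t)\|^2\le\sum_t\|e_{y_t}-v_t-\Theta\psi_t\|^2+\|\Theta\|_F^2+2p\ln(1+T).$$

**Proof of Lemma 3.** Define
$$A_t=\mathbf I+\sum_{\tau<t}\psi_\tau\psi_\tau^\top,\qquad q_t=\psi_t^\top A_t^{-1}\psi_t,\qquad \ell'_t=\|e_{y_t}-v_t-\Theta_t\psi_t\|^2.$$
The objective in (4) equals its minimum plus $\mathrm{tr}\big((\Theta-\Theta_t)A_t(\Theta-\Theta_t)^\top\big)$. Adding the $t$-th example therefore raises the minimum by exactly $\ell'_t/(1+q_t)$. These increments sum to the final minimum.

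The projected loss $\ell_t=\|e_{y_t}-F_t(v_t)\|^2$ is at most $\min\{\ell'_t,2\}$. Hence
$$\ell_t\le\frac{\ell'_t}{1+q_t}+\frac{2q_t}{1+q_t}\le\frac{\ell'_t}{1+q_t}+2\ln(1+q_t).$$
Sum over $t$, and use $\sum_t\ln(1+q_t)=\ln\det A_{T+1}\le p\ln(1+T)$. ∎

**Proof of Theorem 1.** Here $p=M^2(d+1)$ and $\|\psi\|^2\le2$. Given $\theta$, choose $\Theta$ so that
$$\Theta\psi(x,v)=(\mathbf U_0+\langle\theta,x\rangle\mathbf U_1)(v\otimes v),\qquad \|\Theta\|_F^2\le\frac{1+\|\theta\|^2}{16}.$$
The vector $v_t+\Theta\psi_t$ is within $|\zeta_t|/4$ of $G_{j_t}(v_t)$. By (1) and the triangle inequality through $\mu_{j_t}$, we have $\|e_{y_t}-G_{j_t}(v_t)\|\le2\sqrt2$. Therefore
$$\|e_{y_t}-v_t-\Theta\psi_t\|^2\le\|e_{y_t}-G_{j_t}(v_t)\|^2+\sqrt2\,|\zeta_t|+\frac{\zeta_t^2}{16}. \tag{6}$$
This holds for all $\theta$ simultaneously, so Lemma 3 gives
$$\mathcal E\le2M^2(d+1)\ln(1+T)+1+2\,\mathrm{Fit}.$$
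Lemma 2 now yields the mistake bound. Each round uses one ridge update and at most $T$ evaluations of $F_t$, which gives the running time. ∎

**Proof of Theorem 2.** We use $F_t(v)=\Pi(v+\mathbf N_t(v\otimes v))$ and learn each of the $M^3$ entries of $\mathbf N_t$ separately.

Fix an entry, and let $c_t\in[-1,1]$ be its feedback, defined below. Run one copy of the learner on $c_t$ and another on $-c_t$, with outputs $o_t^+$ and $o_t^-$. Let the entry $n_t\in[-1,1]$ be the exponential-weights average of the four experts $1,-1,o_t^+,-o_t^-$, under the losses $n\mapsto c_tn$. Its regret to these experts is at most $\sqrt{2T\ln4}\le2\sqrt T$.

The corresponding entries $u_0,u_1$ of $\mathbf U_0,\mathbf U_1$ satisfy $|u_0|+|u_1|\le1$. Thus $u_0+u_1f$ is a convex combination of $1,-1,f,-f$, and for every $f\in\mathcal F$,
$$\sum_tc_t\big(n_t-u_0-u_1f(x_t)\big)\le\mathcal R(T)+2\sqrt T.$$

The loss $\mathbf N\mapsto\|e_{y_t}-v_t-\mathbf N(v_t\otimes v_t)\|^2$ is convex. Its partial derivatives at $\mathbf N_t$ lie in $[-4,4]$, because $v_t\otimes v_t$ is a probability vector. Let $c_t$ be one quarter of the relevant derivative. Convexity, the projection, and (6) with $\zeta_t=f(x_t)-R_{j_t}$ give
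$$\mathcal E\le4M^3\big(\mathcal R(T)+2\sqrt T\big)+2\inf_{f\in\mathcal F}\sum_t|f(x_t)-R_{j_t}|.$$
Apply Lemma 2. ∎

**Proof of Theorem 3.** Let $E_k$ be the column space of $\mathbf O_k$. If $E_{k+1}=E_k$, then $E_k$ is invariant under $\mathbf D$. It contains $\mathbf C\mathbf 1=\mathbf 1$, so it contains the Vandermonde basis $\mathbf 1,\mathbf D\mathbf 1,\dots,\mathbf D^{M-1}\mathbf 1$. Thus $\dim E_k$ increases strictly until it reaches $M$. This proves the first claim.

Write the pseudoinverse of $\mathbf O_k^\top$ as $[\mathbf W_0,\dots,\mathbf W_{k-1}]$. Set $\mathbf W(u)=\sum_iu^i\mathbf W_i$ and $\gamma=\sqrt k\,\kappa_k$. Since $\mathbf O_k^\top e_j=(R_j^i\mu_j)_{i<k}$, we have $\mathbf W(R_j)\mu_j=e_j$ and $1\le\|\mathbf W(R_j)\|\le\gamma$. Define
$$\mathbf A(u)=\begin{bmatrix}\mathbf I-\mathbf C^\top\mathbf W(u)\\(\mathbf D-u\mathbf I)\mathbf W(u)\end{bmatrix},\qquad \Gamma=5M\gamma^2,\qquad G_j(v)=v-\frac{\mathbf A(R_j)^\top\mathbf A(R_j)v}{\Gamma}.$$
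Then $\mathbf A(R_j)\mu_j=0$. Also $\|\mathbf A(R_j)\|^2\le\Gamma$, because $\|\mathbf C\|\le\sqrt M$. With $\epsilon=\|\mathbf A(R_j)v\|$, it follows that
$$\|G_j(v)-\mu_j\|^2\le\|v-\mu_j\|^2-\epsilon^2/\Gamma.$$

Let $z=\mathbf W(R_j)v$. The lower block of $\mathbf A$ gives $\|z-z_je_j\|\le\epsilon/g$. The upper block then gives
$$\|v-z_j\mu_j\|\le\epsilon+\sqrt M\epsilon/g\le2\sqrt M\epsilon/g.$$
Summing coordinates shows that $|1-z_j|\le\sqrt M\,\|v-z_j\mu_j\|$. Hence $\|v-\mu_j\|\le4M\epsilon/g$, and the maps are $\rho$-contracting with $\rho=g^2/(80M^3k\kappa_k^2)$.

The polynomial $\mathbf A(u)$ has degree at most $k$, and its coefficients have norm at most $4\sqrt M\gamma$. So the coefficients of $\mathbf A(u)^\top\mathbf A(u)/\Gamma$ have Frobenius norm at most $7k\sqrt M$.

Run (4) with $\psi(x,v)=(v\otimes x^{\otimes l})_{l=0}^{2k}$. These features satisfy $\|\psi\|^2\le2k+1\le p\le M(d+1)^{2k}$. Substituting $u=\langle\theta,x\rangle$ gives a matrix $\Theta$ with
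$$G_{j_t}(v)=v+\Theta\psi(x_t,v),\qquad \|\Theta\|_F^2\le49k^2M(1+B^2)^{2k}.$$
Lemmas 3 and 2 complete the proof. ∎

For Theorem 4 we use the following published result.

**Lemma 4** (Jin et al. 2020, Lemmas D.4 and D.6). *Let $s_\tau$ be adapted to a filtration $(\mathcal H_\tau)$. Let $\varphi_\tau\in\mathbb R^d$ be $\mathcal H_{\tau-1}$-measurable with norm at most $1$, and put $A_n=\mathbf I+\sum_{\tau\le n}\varphi_\tau\varphi_\tau^\top$. Let $\mathcal V$ be a class of functions bounded by $H$, with sup-norm covering number $\mathcal N_\epsilon$. With probability at least $1-\delta$, for all $n$ and all $V\in\mathcal V$,*
$$\Big\|\sum_{\tau\le n}\varphi_\tau\big(V(s_\tau)-\mathbb E[V(s_\tau)\mid\mathcal H_{\tau-1}]\big)\Big\|_{A_n^{-1}}^2\le4H^2\Big(\frac d2\ln(1+n)+\ln\frac{\mathcal N_\epsilon}\delta\Big)+8n^2\epsilon^2.$$
*Moreover, the functions $\min\{H,\max_a(\langle u,\phi\rangle+\beta\|\phi\|_{\Lambda^{-1}})\}$ with $\|u\|\le U$ and $\Lambda\succeq\mathbf I$ satisfy*
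$$\ln\mathcal N_\epsilon\le d\ln(1+4U/\epsilon)+d^2\ln(1+8\sqrt d\,\beta^2/\epsilon^2).$$

**Proof of Theorem 4.** In either reward model, the recovery features have dimension at most $d+1$, and $\mathrm{Fit}\le2(d+1)$. By Theorem 1, with probability at least $1-\delta/3$, each of the $H$ copies makes at most $L$ mistakes. If $L>H\sqrt{dK}$, the regret is trivially at most $HK<L^2/(dH)$. We may therefore assume $L\le H\sqrt{dK}$, that is, $\alpha L\le dH\sqrt\iota$.

Fix $n$ and $h$, and write $\Lambda=\Lambda_h^n$ and $V=V_{h+1}^n$. Let $u^*=\theta_h+\int V\,d\nu_h$, so that $\langle u^*,\phi\rangle=r_h+\mathbb P_hV$. Then
$$\Lambda(u_h^n-u^*)=-u^*+\sum_{\tau<n}w_h^\tau\phi_h^\tau\big(V(s_{h+1}^\tau)-\mathbb P_hV(s_h^\tau,a_h^\tau)\big)+\sum_{\tau<n}w_h^\tau\phi_h^\tau\big(\hat r_h^\tau-r_h^\tau\big).$$
We bound the three terms in the $\Lambda^{-1}$-norm.

- The first is at most $2H\sqrt d$.
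- For the second, apply Lemma 4 with $\varphi_\tau=w_h^\tau\phi_h^\tau$, $\epsilon=1/K$ and $U=2HK$. Its Gram matrix is at most $\Lambda$, since the weights are at most one. Clipping at zero does not increase covering numbers. With probability at least $1-\delta/3$, this term is $O(dH\sqrt{\iota+\ln c_\beta})$ for all $n$ and $h$.
- The third has at most $L$ nonzero summands. Each has norm at most $w_h^\tau\|\phi_h^\tau\|_{(\Lambda_h^\tau)^{-1}}\le\alpha$, so the total is at most $dH\sqrt\iota$.

For a large enough absolute constant $c_\beta$, the three bounds sum to at most $\beta$. Thus, at every state-action pair,
$$\big|\langle u_h^n,\phi\rangle-r_h-\mathbb P_hV_{h+1}^n\big|\le\beta\|\phi\|_{\Lambda^{-1}}.$$
Backward induction gives $Q_h^n\ge Q_h^*$. We also get $Q_h^n\le r_h+\mathbb P_hV_{h+1}^n+2\beta\|\phi\|_{\Lambda^{-1}}$.

Put $b_h^n=\|\phi_h^n\|_{(\Lambda_h^n)^{-1}}$. Unrolling the last inequality along each episode bounds the regret by
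$$2\beta\sum_{n,h}b_h^n+\sum_{n,h}\Big(\mathbb P_h(V_{h+1}^n-V_{h+1}^{\pi_n})(s_h^n,a_h^n)-(V_{h+1}^n-V_{h+1}^{\pi_n})(s_{h+1}^n)\Big).$$
The second sum consists of martingale differences bounded by $2H$. By Azuma's inequality, it is at most $2H\sqrt{2HK\iota}$ with probability at least $1-\delta/3$.

For the first sum, $w_h^n(b_h^n)^2\le1$ implies
$$\sum_nw_h^n(b_h^n)^2\le2\sum_n\ln\big(1+w_h^n(b_h^n)^2\big)=2\ln\det\Lambda_h^{K+1}\le2d\iota.$$
The definition of the weights gives $b_h^n\le\alpha+w_h^n(b_h^n)^2/\alpha$. Hence
$$\sum_nb_h^n\le\alpha K+2d\iota/\alpha=3\sqrt{dK\iota}.$$
The regret is therefore $O(\beta H\sqrt{dK\iota})=O(\sqrt{d^3H^4K}\,\iota)$. Value functions are evaluated only at visited states, so the running time is polynomial. ∎

**Proof of Corollary 1.** Let $L$ be the bound of Theorem 1 for $T=mN$ and $\mathrm{Fit}\le B^2$. It grows logarithmically in $m$, so $L\le\delta m$ once $m$ exceeds a polynomial in the stated parameters.

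Couple each run with a noise-free run that agrees with it until its first wrongly recovered reward. With probability at least $1-\delta$, at most $L$ runs contain such a reward. The selected run thus differs from its noise-free partner with probability at most $\delta+L/m\le2\delta$. ∎

**Proof of Theorem 5.** The context $x$ is uniform on $\{\pm1\}^d$, and the family is indexed by $w\in\{\pm1\}^d$. For actions $a\in\{0,1\}$, take
$$R_j=\frac jd,\qquad \phi(x,a)=\frac{(1,\ ax/\sqrt d)}{\sqrt2},\qquad \theta=\frac{(1,\ w/\sqrt d)}{\sqrt2}.$$
Action 0 has reward $1/2$. Action 1 has level $j_w(x)=(d+\langle w,x\rangle)/2$.

Let $z=\exp(2\pi\mathrm i\,(d/4)/M)$, which is a primitive $M$-th root of unity, and set
$$c^0_{j,y}=\frac{1+\operatorname{Re}z^{\,j-y}}M.$$
This is a symmetric stochastic matrix with nonzero eigenvalues $1,\frac12,\frac12$. Its margin is $2\sin^2(\pi/M)/M\ge8/M^3$, and mixing with $\mathbf I$ does not reduce the margin.

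We use the usual correlation argument (Szörényi 2009). Let $\mathbb E_0$ be expectation over uniform $(x,y)$. Under $\mathbf C^0$, the law of $(x,y)$ has density $1+\chi_w$ with respect to the uniform law, where $\chi_w=\operatorname{Re}z^{\,j_w(x)-y}$. Suppose $w$ and $w'$ differ in $l$ coordinates. Then $j_w-j_{w'}$ is a sum of $l$ independent signs. Since $z^2\ne1$,
$$\mathbb E_0[\chi_w\chi_{w'}]=\frac12\operatorname{Re}\mathbb E_0\,z^{\,j_w-j_{w'}}=\frac12\sin^l\!\Big(\frac\pi{2M}\Big).$$
This Gram matrix is nonnegative, and each row sums to at most $\frac12(1+\frac\pi{2M})^d\le\frac12e^{\pi/2}<3$. Its operator norm is therefore below $3$, so
$$\sum_w\big(\mathbb E_0[q\chi_w]\big)^2\le3\qquad\text{whenever }|q|\le1.$$

Mixing with $\sigma\mathbf I$ changes the expectation of $q$ by at most $2\sigma\le\tau/2$. Thus $\mathbb E_0q$ is a valid answer for all but $12/\tau^2$ values of $w$. Let the oracle give this answer whenever it is valid, and fix the algorithm's randomness. Except with probability $12N/(\tau^22^d)$, the algorithm outputs one fixed policy that does not depend on $w$.

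Let $\pi(x)$ be that policy's probability of action 1, and put $b=\mathbb E[(\pi(x)-\frac12)x]$. Bessel's inequality gives $\|b\|\le\frac12$, and the policy has value $\frac12+\langle w,b\rangle/(2d)$. By Hoeffding's inequality over $w$, this value is below $\frac12+\frac1{8\sqrt d}$ except with probability $e^{-d/8}$.

Khintchine's inequality states that $\mathbb E|\langle w,x\rangle|\ge\sqrt{d/2}$ (Szarek 1976). The optimal value is therefore
$$\frac12+\frac{\mathbb E|\langle w,x\rangle|}{4d}\ge\frac12+\frac1{4\sqrt{2d}}.$$
The gap exceeds $1/(20\sqrt d)$, which proves case 1.

For case 2, use the identity matrix at action 0. At $(x,1)$, use the identity with row $j=j_w(x)$ replaced by row $j$ of $\mathbf C^0$, which we denote by $\mu_j^\top$. The law of $(x,y)$ is the same as under $\mathbf C^0$, and the margin is at least $8/M^3$. The inverse of this matrix is $\mathbf I+\frac M2e_j(e_j-\mu_j)^\top$, which has norm at most $1+M/\sqrt2\le M$.

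Finally, for $w'\ne w$ we have $j_{w'}(x)\ne j_w(x)$ with probability at least $1/2$. In both cases, the probability that $y=j_w(x)$ thus exceeds the probability that $y=j_{w'}(x)$ by at least $4/M^3$. By Hoeffding's inequality and a union bound, maximizing empirical agreement over $O(dM^6)$ samples identifies $w$ with high probability. ∎
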